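# Robustness of large 1D networks of double integrators: self-similar asymmetry makes the peak sensitivity subpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string of $N$ double integrators in which each agent applies static gains to the relative positions and velocities of its two neighbors. All masses and gains lie within a fixed percentage of common nominal values. Let $M$ be the $H_\infty$ norm from disturbances to accelerations and relative velocities. We show that $M$ is at least of order $N$ under symmetric control, $\sqrt N$ in homogeneous networks, and $N^{1/3}$ when each agent uses equal asymmetry in position and velocity. These classes contain the designs of Hao and Barooah. Our main result is that the architecture itself imposes no power law. For every $\eta>0$, however small the allowed percentage, we construct $N$-dependent gains for which $M=O(N^\eta)$. Their damping ratio is at least of order $N^{-\eta}$, and their stability margin at least of order $N^{-1-\eta}$. Under white noise, the variance per agent of the spacing and velocity errors is $O(N^\eta)$, against at least order $\sqrt N$ in homogeneous networks. Conversely, $M$ is at least of order $\log N$ for every stable network in the class. The results are asymptotic in $N$, and the constants of the construction are large.

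## I. Introduction

This paper concerns $N$ double integrator agents that move on a line behind a reference agent. Each one measures only its position and velocity relative to the agents immediately ahead and behind. This is the basic model of a vehicle platoon without communication, and its performance is known to deteriorate as $N$ grows [1]–[3]. We ask how much of the deterioration can be removed by small changes in the gains.

Hao and Barooah [1], building on [3], used a PDE approximation to compare three designs. Symmetric control has a stability margin of order $1/N^2$, with or without heterogeneity. Asymmetry in the velocity gains raises the margin to order $1/N$. Equal asymmetry in position and velocity keeps it bounded away from zero, but amplifies disturbances exponentially [4]. Hao and Barooah concluded that heterogeneity matters little, and recommended homogeneous velocity asymmetry. Later work supports this choice [5], [6]. In particular, Herman *et al.* [6] prove an energy bound that is linear in $N$ for velocity asymmetry and quadratic for symmetric control. In their model all agents have the same degrees of asymmetry.

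Other limitations are known for uniform designs. Pates and Yamamoto [7] bound the sensitivity of homogeneous strings from below. Bamieh *et al.* [8] show that on a ring with spatially invariant, symmetric relative feedback, the spacing variance is of order $N$. Tegling *et al.* [9] show that spatially invariant dynamic relative feedback does not improve such scalings. The designs known to do better change the setting. They use gains that grow along the string [10], absolute velocity [11], second neighbors [12], or agents whose controller dynamics differ widely from one another [13].

We keep the control law of [1], with all gains arbitrarily close to their symmetric nominal values. We show that heterogeneity and asymmetry, used together, make the peak sensitivity, the inverse damping ratio and the local error variance smaller than any prescribed power of $N$. For homogeneous velocity asymmetry, each of these is at least of order $\sqrt N$, and we know of no earlier design in this class with peak sensitivity $o(\sqrt N)$. We also show that the peak sensitivity cannot be bounded in $N$.

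The mechanism is as follows. Relative velocity feedback damps a wave of frequency $\omega$ at a rate of order $\omega^2$, so short waves have damping to spare. A velocity asymmetry that varies along the string acts like grounded dampers of both signs. Position asymmetry creates steps in the wave impedance. Near a step, the dampers can be arranged to take damping from short waves and give it to long ones. We repeat this transfer at every scale.

Several of the tools are classical. Spectral decimation comes from analysis on fractals [14], and was used for self-similar weights on an interval in [15]. Small damping of indefinite sign is studied in [16]. Deducing resolvent bounds from estimates on approximate eigenvectors is standard in the control of waves [17]. Our logarithmic bound uses the low-frequency constraint that underlies the integral arguments of [2], [18].

Section II states the problem and the results. Section III introduces the self-similar model, and Section IV analyzes the design. Section V proves the lower bounds, and Section VI gives a summary. Three lemmas are proved in the Appendix.

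## II. Problem statement and main results

### A. Problem statement

Let $p_i$ be the tracking error of agent $i$, with $p_0\equiv0$ for the reference agent, and let $f_i$ be a disturbance. The closed loop of [1] is
$$
m_i\ddot p_i=-k_i^f(p_i-p_{i-1})-k_i^b(p_i-p_{i+1})-b_i^f(\dot p_i-\dot p_{i-1})-b_i^b(\dot p_i-\dot p_{i+1})+f_i \tag{1}
$$
for $1\le i\le N$, where the back terms are absent for $i=N$. We work with (1) itself and make no continuum approximation.

Write the Laplace transform of (1) as $Z(s)p=f$, and put $G=Z^{-1}$. The poles are the $2N$ roots of $\det Z$. The network is *stable* if they all have negative real part. We write $(Dp)_i=p_i-p_{i-1}$, $j=\sqrt{-1}$, and $|\cdot|$ for the Euclidean norm. Nominal values $m_0,k_0,b_0>0$ are fixed throughout, and constants may depend on them.

**Definition 1.** Let $\varepsilon\in(0,1)$. A network is *$\varepsilon$-admissible* if all the ratios $m_i/m_0$, $k_i^{(\cdot)}/k_0$ and $b_i^{(\cdot)}/b_0$ lie in $[1-\varepsilon,1+\varepsilon]$. It is *homogeneous* if its masses and gains do not depend on $i$; they may depend on $N$. It is *symmetric* if $k_i^f=k_i^b$ and $b_i^f=b_i^b$ for all $i<N$. It has *equal asymmetry* if $b_i^f/k_i^f=b_i^b/k_i^b$ for all $i<N$.

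**Definition 2.** For a stable network, the *stability margin* $S$ is the minimum of $|\operatorname{Re}s|$ over the poles, and the *damping ratio* $\zeta$ is the minimum of $|\operatorname{Re}s|/|s|$. The *peak sensitivity* $M$ and the *local variance* $V$ are
$$
M=\sup_{\operatorname{Re}s\ge0}\left\|\begin{bmatrix}s^2G(s)\\ sDG(s)\end{bmatrix}\right\|,\qquad
V=\frac1N\left\|\begin{bmatrix}sG\\ DG\end{bmatrix}\right\|_{H_2}^2 .
$$

Up to the masses, $s^2G$ is the sensitivity function of the loop. The quantity $V$ is the steady-state variance per agent of the velocity and spacing errors when the $f_i$ are independent unit white noises. The next lemma shows that $M$ controls both the damping ratio and the tolerance to unplanned heterogeneity.

**Lemma 1.** *There is $c=c(\varepsilon)>0$ such that every stable $\varepsilon$-admissible network has $\zeta\ge c/M$, and stays stable when each mass and each velocity gain is changed by at most $c/M$.*

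### B. Main results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\eta>0$ there is a constant $C$ with the following property. For every $N$ there is a stable $\varepsilon$-admissible network, with all masses equal to $m_0$, such that*
$$
M\le CN^{\eta},\qquad \zeta\ge \frac{1}{CN^{\eta}},\qquad V\le CN^\eta,\qquad S\ge\frac1{CN^{1+\eta}},\qquad \|G\|_{H_\infty}\le CN^{2+\eta}.
$$
*The network stays stable under arbitrary changes of its masses and velocity gains of size at most $1/(CN^\eta)$.*

The stability margin is thus within a factor $O(N^\eta)$ of the order $1/N$ obtained by velocity asymmetry in [1]. The second result shows that no design of the kinds considered there has comparable sensitivity.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold for all large $N$ and all stable $\varepsilon$-admissible networks.*

*(a) If the network is symmetric, then $M\ge cN$ and $V\ge cN$.*

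*(b) If it is homogeneous, then $M\ge c\sqrt N$ and $V\ge c\sqrt N$. If in addition $k^f=k^b$, then $\zeta\le 1/(c\sqrt N)$.*

*(c) If it has equal asymmetry, then $M\ge cN^{1/3}$.*

For $\eta<1/3$ and large $N$, a network as in Theorem 1 must therefore be heterogeneous, and must have unequal asymmetry in position and velocity. The last result limits any further improvement.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $N$, every stable $\varepsilon$-admissible network has $M\ge c\log N$. If $M\le e^{\sqrt N}$, then also $\zeta\le1/(c\log N)$.*

By Theorems 1 and 3, the best achievable peak sensitivity tends to infinity and is $N^{o(1)}$.

From now on we rescale so that $m_0=k_0=1$, and we write $b$ for the rescaled $b_0$. This changes the quantities above by bounded factors. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $b$, $\varepsilon$ and, in the construction, $\eta$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

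## III. Self-similar model of the closed-loop dynamics

### A. Weighted chains

Give edge $i$, which joins nodes $i-1$ and $i$, a weight $w_i>0$. Define
$$
\mu_i=\frac{w_i+w_{i+1}}2,\qquad (Lp)_i=\frac{w_i(p_i-p_{i-1})+w_{i+1}(p_i-p_{i+1})}{\mu_i}.
$$
For a set $I$ of edges, put
$$
E_I(p)=\sum_{i\in I}w_i|p_i-p_{i-1}|^2,\qquad \|p\|_I^2=\sum_{i\in I}w_i\frac{|p_i|^2+|p_{i-1}|^2}{2}.
$$
A *$\lambda$-solution* on an interval is a complex sequence with $(Lp)_i=\lambda p_i$ at the interior nodes.

We use two spaces of sequences with $p_0=0$: finitely supported sequences on the half line, and vectors $(p_1,\dots,p_N)$. In both, $\langle p,u\rangle=\sum_i\mu_i\bar p_iu_i$, $\|p\|^2=\langle p,p\rangle$, and $E$ denotes the sum over all edges. In the finite case, $L_N$ is $L$ without the back term at node $N$. Both operators are symmetric, with quadratic form $E(p)\in[0,4\|p\|^2]$.

A *flux form* with real coefficients $e_i$ is an expression $\sum_i e_iw_i(|p_i|^2-|p_{i-1}|^2)$. By the Cauchy–Schwarz inequality,
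$$
\Big|\sum_{i\in I}e_iw_i(|p_i|^2-|p_{i-1}|^2)\Big|\le 2\sup_i|e_i|\;\|p\|_I\sqrt{E_I(p)}. \tag{2}
$$

Our networks have unit masses and the gains
$$
k_i^f=\frac{w_i}{\mu_i},\qquad k_i^b=\frac{w_{i+1}}{\mu_i},\qquad b_i^f=(b+e_i)k_i^f,\qquad b_i^b=(b-e_{i+1})k_i^b. \tag{3}
$$
For these gains,
$$
Z(s)=s^2+(1+bs)L_N+sB,
$$
where $\mu_i(Bp)_i=e_iw_i(p_i-p_{i-1})+e_{i+1}w_{i+1}(p_{i+1}-p_i)$, without the second term at $i=N$. Collecting terms edge by edge gives
$$
\operatorname{Re}\langle p,Bp\rangle=\sum_{i=1}^Ne_iw_i(|p_i|^2-|p_{i-1}|^2),\qquad \|Bp\|\le2\max_i|e_i|\sqrt{E(p)}. \tag{4}
$$
The design problem is therefore to find weights, and a flux form that is positive on the low-frequency approximate eigenvectors of $L_N$.

### B. The cell

Put $\beta=\min(\eta,1)/62$. Choose $H>1$, and then an integer $h\ge1$, such that
$$
\frac{H-1}{4}-\frac{5\sqrt H}{\beta}\ge1,\qquad H^{1/h}\le1+\frac\varepsilon4. \tag{5}
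$$
For $n\ge9$, the *half cell* $I$ has nodes $-n,\dots,h+n$. Its edge $i$ has weight $1$ for $i\le0$, weight $H^{i/h}$ for $1\le i\le h$, and weight $H$ for $i>h$. It thus consists of two flat stretches joined by a ramp. Define
$$
Q_\ell(p)=H(|p_h|^2-|p_{h+\ell}|^2)+(|p_{-\ell}|^2-|p_0|^2)+2\ell(|p_0|^2-|p_{-1}|^2),\qquad Q=\sum_{\ell=1}^n\ell^{-2-\beta}Q_\ell .
$$
By telescoping, $Q$ is a flux form. The next lemma is the transfer of damping described in the Introduction.

**Lemma 2.** *There are $c_1,C_1>0$, independent of $n$, such that every $\lambda$-solution on the half cell with $\lambda\in[0,4]$ satisfies*
$$
Q(p)\ge c_1n^{-1-\beta}|p_{h+n}-p_{-n}|^2-\frac{C_1}{n}\big(E_I(p)+\lambda\|p\|_I^2\big).
$$

The *cell* is the half cell followed by its mirror image. It has $K=2(2n+h)$ edges. Number its nodes $0,\dots,K$, and call its weights $g_1,\dots,g_K$. Then $g_i=g_{K+1-i}$ and $g_1=g_K=1$. We now fix $n$ so large that
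$$
K^\beta\ge\max(8H,\;8C_1/c_1),
$$
and put $q=K^{-2\beta}$. From here on, constants may depend on $K$.

Let $a_{\rm cell}$ be $n/(4C_1)$ times the sum of $Q$ on the first half and its mirror image on the second half. Lemma 2 gives, for every $\lambda$-solution on the cell with $\lambda\in[0,4]$,
$$
a_{\rm cell}(p)\ge q|p_K-p_0|^2-\tfrac14\big(E_{\rm cell}(p)+\lambda\|p\|^2_{\rm cell}\big). \tag{6}
$$

### C. The self-similar weights

Define weights on the half line by
$$
w_1=1,\qquad w_{K(l-1)+i}=w_l\,g_i\quad(l\ge1,\ 1\le i\le K).
$$
Induction shows that
$$
1\le w_i\le Hi^\beta,\qquad \frac{w_{i+1}}{w_i}\in\{H^{-1/h},1,H^{1/h}\},\qquad \mu_{Kl}=\mu_l. \tag{7}
$$
Let $(\Pi p)_l=p_{Kl}$. By (7), $\|\Pi p\|\le\|p\|$. Also put
$$
r(p)=\min_{\lambda\in\mathbb R}\|(L-\lambda)p\|.
$$
For $p\neq0$ the minimum is attained at $\lambda=E(p)/\|p\|^2\in[0,4]$. The next lemma is spectral decimation for approximate eigenvectors.

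**Lemma 3.** *There are a polynomial $R$ and a constant $\lambda_*\in(0,1)$ such that the following hold for finitely supported $p$.*

*(i) $r(\Pi p)\lesssim r(p)$.*

*(ii) If $0<\lambda\le\lambda_*$, $0\le\rho\le\frac12$ and $\|(L-\lambda)p\|\le\rho\lambda\|p\|$, then*
$$
R(\lambda)\ge K^2\lambda,\qquad\|\Pi p\|^2\ge K^{-1-\beta}\|p\|^2,\qquad\|(L-R(\lambda))\Pi p\|\le K^\beta\rho\,R(\lambda)\|\Pi p\|.
$$

## IV. Role of heterogeneous asymmetry on peak sensitivity

### A. Damping at every scale

The $l$-th cell of the half line has nodes $K(l-1),\dots,Kl$. Let $a(p)$ be the sum over $l$ of $w_l\,a_{\rm cell}$, evaluated on the $l$-th cell. It is a flux form whose coefficients $\varphi_i$ have period $K$.

**Lemma 4.** *There is a constant $C$ such that every finitely supported $p$ satisfies*
$$
a(p)\ge qE(\Pi p)-\tfrac12E(p)-C\|p\|\,r(p).
$$

*Proof.* Let $p\ne0$ and $\lambda=E(p)/\|p\|^2$. On the $l$-th cell, let $u$ be the $\lambda$-solution that agrees with $p$ at the first two nodes. Let $r_l^2$ be the sum of $\mu_i|((L-\lambda)p)_i|^2$ over the interior nodes of that cell. Running the recurrence across the cell gives $\|u\|_{\rm cell}\lesssim\|p\|_{\rm cell}$ and $\|p-u\|_{\rm cell}\lesssim r_l$.

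Inequality (6), multiplied by $w_l$, holds for $u$. Its two sides are quadratic forms bounded by a constant times $\|\cdot\|_{\rm cell}^2$. It therefore holds for $p$ with an error $O(\|p\|_{\rm cell}\,r_l)$. Sum over $l$, apply the Cauchy–Schwarz inequality, and use $\lambda\|p\|^2=E(p)$. ∎

We now add the scales:
$$
A(p)=\sum_{\nu\ge0}q^\nu a(\Pi^\nu p).
$$
By telescoping, $A$ is a flux form whose $i$-th coefficient is
$$
\sum_{\nu\ge0}q^\nu\varphi_{\lceil i/K^\nu\rceil}\,\frac{w_{\lceil i/K^\nu\rceil}}{w_i}.
$$
These coefficients are bounded, because $q<1$ and $w_{\lceil i/K\rceil}\le w_i$.

**Proposition 1.** *There is $c_2>0$ such that, if $p$ is finitely supported, $0<\omega\le1$ and $\|(L-\omega^2)p\|\le c_2\omega^{2+\beta}\|p\|$, then*
$$
A(p)+E(p)\gtrsim\omega^{1+3\beta}\|p\|^2.
$$

*Proof.* Put $p^\nu=\Pi^\nu p$, $E_\nu=E(p^\nu)$, $\lambda_0=\omega^2$ and $\lambda_{\nu+1}=R(\lambda_\nu)$. Let $t$ be the first index with $\lambda_t>\lambda_*$. Since $\lambda_{\nu+1}\ge K^2\lambda_\nu$ for $\nu<t$, this index exists and $K^t\le K/\omega$.

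Put $\rho=c_2K^\beta$, and assume $\rho\le\frac12$. Lemma 3(ii) gives by induction, for $\nu\le t$,
$$
\|(L-\lambda_\nu)p^\nu\|\le c_2\omega^\beta K^{\beta\nu}\lambda_\nu\|p^\nu\|\le\rho\lambda_\nu\|p^\nu\|,\qquad\|p^\nu\|^2\ge K^{-(1+\beta)\nu}\|p\|^2.
$$
For these $\nu$ it follows that $E_\nu\ge\frac12\lambda_\nu\|p^\nu\|^2$ and $\|p^\nu\|\,r(p^\nu)\le2\rho E_\nu$.

For $\nu>t$, Lemma 3(i), inequality (2) and $\lambda_t>\lambda_*$ give
$$
\|p^\nu\|\,r(p^\nu)\le2\rho\,C^{\nu-t}E_t,\qquad|a(p^\nu)|\lesssim\|p^t\|^2\lesssim E_t.
$$
By the second bound there is an integer $l_0\ge0$, independent of $p$, $\omega$ and $c_2$, such that
$$
\sum_{\nu>t+l_0}q^\nu|a(p^\nu)|\le\tfrac18q^tE_t.
$$

Apply Lemma 4 to $p^\nu$ for $\nu\le t+l_0$, multiply by $q^\nu$ and add. The gain $q^{\nu+1}E_{\nu+1}$ at one scale is twice the loss at the next. Hence
$$
A(p)+E(p)\ge\big(\tfrac12-C'\rho\big)\sum_{\nu\le t}q^\nu E_\nu-\tfrac18q^tE_t,
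$$
where $C'$ does not depend on $c_2$. Choose $c_2$ so that also $C'\rho\le\frac14$. The right side is then at least
$$
\tfrac18q^tE_t\ge\frac{\lambda_*}{16}K^{-(1+3\beta)t}\|p\|^2\ge\frac{\lambda_*}{16}\Big(\frac\omega K\Big)^{1+3\beta}\|p\|^2.\qquad∎
$$

### B. The end of the string

A finite network cuts the pattern at an arbitrary place, so we add damping near the last agent. Put $\Lambda=N^\beta$. By (7), $1\le w_i,\mu_i\lesssim\Lambda$ for $i\le N$. Let $A_N$ be the flux form $A$ restricted to edges $1,\dots,N$, and define
$$
\Theta(p)=\sum_{i=1}^N\frac{\mu_i|p_i|^2}{N-i+1},\qquad \hat A=A_N+\Lambda^{18}\Theta .
$$
Since $p_0=0$, $\Theta$ is a flux form, with coefficients $w_i^{-1}\sum_{l=i}^N\mu_l/(N-l+1)\lesssim\Lambda\log N$. For large $N$, the coefficients of $\hat A$ are therefore at most $\Lambda^{20}$ in absolute value.

**Lemma 5.** *Let $N$ be large. If $0<\omega\le1$ and $\|(L_N-\omega^2)p\|\le\Lambda^{-4}\omega^2\|p\|$, then*
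$$
\hat A(p)+4E(p)\ge\Lambda^{-4}\omega\|p\|^2.
$$

*Proof.* Let $\|p\|=1$. Then $\omega^2/2\le E(p)\le2\omega^2$, and $|A_N(p)|\lesssim\omega$ by (2). Define
$$
z_i=\omega\sum_{l=i+1}^N\frac1{w_l},\qquad J=\{1\le i\le N:z_i\le4\},\qquad\xi^2=\sum_{i\in J}\mu_i|p_i|^2.
$$
For $i\in J$ we have $N-i+1\lesssim\Lambda/\omega$, so $\Theta(p)\gtrsim\omega\xi^2/\Lambda$. If $\xi\ge\Lambda^{-8}$, then $\Lambda^{18}\Theta(p)\gtrsim\Lambda\omega$, and the claim follows.

Assume now that $\xi<\Lambda^{-8}$. Some node then lies outside $J$, so $\omega>1/N$ and $\omega^\beta\ge\Lambda^{-1}$.

Let $I$ be the set of edges whose two ends both have $z\le3$. Put $\vartheta_i=\min(1,\max(0,4-z_i))$. Summation by parts gives
$$
\langle\vartheta p,L_Np\rangle=\sum_iw_i\vartheta_{i-1}|p_i-p_{i-1}|^2+\sum_iw_i(\vartheta_i-\vartheta_{i-1})\,\bar p_i\,(p_i-p_{i-1}).
$$
The first sum is at least $E_I(p)$. In the second, $|\vartheta_i-\vartheta_{i-1}|\le\omega$, and only indices $i\in J$ contribute. Since $\|\vartheta p\|\le\xi$ and $\|L_Np\|\le2\omega^2$, we obtain $E_I(p)\lesssim\xi\omega^2$.

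Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi_i=\chi(z_i)$ and $u_i=\chi_ip_i$. Then $u_{N-1}=u_N=0$, and we extend $u$ by zero to the half line. For $1\le i<N$,
$$
(Lu)_i=\chi_i(Lp)_i+p_i(L\chi)_i-\frac1{\mu_i}\sum_{l\in\{i,i+1\}}w_l(\chi_l-\chi_{l-1})(p_l-p_{l-1}).
$$
The differences $\chi_l-\chi_{l-1}$ are $O(\omega)$ and vanish outside $I$. Since $Lz=0$, Taylor's formula gives $(L\chi)_i=O(\omega^2)$, and this term vanishes outside $J$. Therefore
$$
\|(L-\omega^2)u\|\lesssim\Lambda^{-4}\omega^2+\omega^2\xi+\omega\sqrt{E_I(p)}\lesssim\Lambda^{-4}\omega^2.
$$

We have $\frac12\le\|u\|^2\le1$, so for large $N$ Proposition 1 applies to $u$. It gives $A(u)+E(u)\gtrsim\Lambda^{-3}\omega$. Also $E(u)\le2\omega^2\le4E(p)$. The sums $A(u)$ and $A_N(p)$ differ only on the edges in $I$, so (2) gives
$$
|A(u)-A_N(p)|\lesssim\xi\omega\le\Lambda^{-8}\omega .
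$$
Since $\Theta\ge0$, the claim follows for large $N$. ∎

### C. Proof of Theorem 1

For any bounded range of $N$, use the nominal network and enlarge $C$. For large $N$, use the gains (3), where the $e_i$ are the coefficients of $\Lambda^{-25}\hat A$. Put $\sigma=\Lambda^{-5}$ and $\kappa=\Lambda^{-30}$. Then $|e_i|\le\sigma$, and the network is $\varepsilon$-admissible by (5) and (7). The main step is the estimate
$$
\|Z(s)p\|\ge\kappa|s|^2\|p\|\qquad(\operatorname{Re}s\ge0). \tag{8}
$$

Suppose that (8) fails for some $s$ and some $p$ with $\|p\|=1$. Write $\omega=|s|>0$ and $E=E(p)$. By (4),
$$
\|s^2p+(1+bs)L_Np\|\le\sigma\omega^2+2\sigma\omega\sqrt E. \tag{9}
$$
Taking the inner product with $p$ shows that $|s^2+(1+bs)E|$ obeys the same bound. Since $|1+bs|\ge1$, it follows that $\sqrt E\le2\omega$. The right side of (9) is thus at most $5\sigma\omega^2$. Consequently $|1+bs|E\ge\omega^2/2$ and $\|L_Np\|\le2\omega^2$.

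The real part of $\langle p,Z(s)p\rangle/s$ is at most $\kappa\omega$, and $\operatorname{Re}(1/s)\ge0$. Hence
$$
\operatorname{Re}s+bE+\Lambda^{-25}\hat A(p)\le\kappa\omega. \tag{10}
$$
By (4), the third term is at most $4\sigma\omega$ in absolute value. So $\operatorname{Re}s\le5\sigma\omega$ and $bE\le5\sigma\omega$. The last inequality gives $b\omega\le10\sigma(1+b\omega)$. For large $N$, this implies $b\omega\le20\sigma$ and $\omega\le1$.

Since $s^2+\omega^2=2s\operatorname{Re}s$, inequality (9) now yields
$$
\|(L_N-\omega^2)p\|\le(5+10+40)\,\sigma\omega^2\le\Lambda^{-4}\omega^2.
$$
Lemma 5 therefore applies. As $b\ge4\Lambda^{-25}$, the left side of (10) is at least $\Lambda^{-29}\omega$. This exceeds $\kappa\omega$, a contradiction, and (8) is proved.

*Stability and $H_\infty$ norms.* By (8) and the invertibility of $Z(0)=L_N$, the network is stable. For $\operatorname{Re}s\ge0$, take the inner product of $Z(s)p$ with $p$, and use (4) and (8):
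$$
E(p)\lesssim|s|^2\|p\|^2+\|p\|\,\|Z(s)p\|\lesssim\kappa^{-1}\|p\|\,\|Z(s)p\|. \tag{11}
$$
Combining this with (8) gives
$$
|s|^2\big(|s|^2\|p\|^2+E(p)\big)\lesssim\kappa^{-2}\|Z(s)p\|^2. \tag{12}
$$
We have $|p|^2\le\|p\|^2\lesssim\Lambda|p|^2$ and $|Dp|^2\le E(p)$. Therefore $M\lesssim\Lambda^{31}$, and Lemma 1 gives the claims on $\zeta$ and on perturbations. Moreover,
$$
E(p)\ge|Dp|^2\ge\frac{|p|^2}{N^2}\gtrsim\frac{\|p\|^2}{\Lambda N^2}, \tag{13}
$$
so (11) gives $\|G\|_{H_\infty}\lesssim\Lambda^{32}N^2$.

*Stability margin.* Suppose that $Z(s)p=0$, with $\|p\|=1$ and $b|s|\le\frac12$. Then $\frac12E(p)\le|s|^2+2\sigma|s|\sqrt{E(p)}$, so $|s|^2\gtrsim E(p)$. By (13), every pole has $|s|\gtrsim\Lambda^{-1/2}/N$. Multiplying by $\zeta$ gives $S\gtrsim\Lambda^{-32}/N$.

*Variance.* For $\omega>0$, put $G_0=(\omega^2+L_N)^{-1}$ and $\|p\|_\omega^2=\omega^2\|p\|^2+E(p)$. By (4) and $\|L_Np\|\le2\sqrt{E(p)}$,
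$$
\|(\omega^2+L_N-Z(j\omega))p\|\lesssim\omega\|p\|_\omega .
$$
Insert this and (12) in the identity $G(j\omega)=G_0+G(j\omega)(\omega^2+L_N-Z(j\omega))G_0$. The result is
$$
\|G(j\omega)f\|_\omega^2\lesssim\kappa^{-2}\|G_0f\|_\omega^2=\kappa^{-2}\langle f,G_0f\rangle .
$$
Sum over the $N$ coordinate vectors $f$, and integrate over $\omega$. With $\lambda_1\le\dots\le\lambda_N$ now denoting the eigenvalues of $L_N$, this gives
$$
NV\lesssim\Lambda\kappa^{-2}\int_0^\infty\operatorname{tr}G_0\,d\omega=\frac\pi2\Lambda^{61}\sum_l\lambda_l^{-1/2}.
$$
The eigenvalues of $D^TD$ are $4\sin^2\frac{(2l-1)\pi}{4N+2}$. By the Courant–Fischer theorem, $\lambda_l\gtrsim l^2/(\Lambda N^2)$. Hence $V\lesssim\Lambda^{61.5}\log N\lesssim\Lambda^{62}$.

Since $\Lambda^{62}\le N^\eta$, all the claims follow. ∎

## V. Limits of heterogeneity and asymmetry

### A. Symmetric, homogeneous and equally asymmetric networks

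*Proof of Theorem 2.* We use two facts, valid for $\operatorname{Re}s\ge0$. First, $M\ge|s|^2|p|/|Z(s)p|$ for every $p\neq0$. Second, a vector-valued $H_2$ function satisfies $\|\Phi\|_{H_2}^2\ge2\operatorname{Re}s\,|\Phi(s)|^2$.

(a) Here $Z(s)=s^2\operatorname{diag}(m_i)+\operatorname{diag}(k_i^f+b_i^fs)D^TD$. Let $p$ be the lowest mode of $D^TDp=\omega^2\operatorname{diag}(m_i/k_i^f)p$, so that $\omega\asymp1/N$. At $s=j\omega+\omega^2$ we have $|Z(s)p|\lesssim\omega^3|p|$. Hence $M\gtrsim1/\omega$, and $NV\gtrsim\omega^2\|sG(s)\|^2\gtrsim\omega^{-2}$.

(b) Put $k^\pm=k^f\pm k^b$ and $b^\pm=b^f\pm b^b$. Away from the ends,
$$
(Z(s)p)_i=ms^2p_i+(k^++b^+s)\frac{2p_i-p_{i-1}-p_{i+1}}2+(k^-+b^-s)\frac{p_{i+1}-p_{i-1}}2 .
$$
Fix a nonzero smooth function $\chi$ supported in $[\frac14,\frac34]$. For $\theta\in[N^{-1/2},2N^{-1/2}]$, put $p_i^\theta=\chi(i/N)e^{ji\theta}$. For this vector, the two fractions above equal $(1-\cos\theta)p_i^\theta+O(\theta^3)$ and $j\sin\theta\,p_i^\theta+O(\theta^2)$.

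Let $v^2=\theta^2+|k^-|\theta$, and consider the equation
$$
ms^2+jb^-s\sin\theta+k^+(1-\cos\theta)+jk^-\sin\theta=0.
$$
Both roots are $O(v)$, and their product has modulus of order $v^2$. So both have modulus of order $v$. The discriminant $\Delta$ satisfies $|\Delta|\lesssim v^2$ and $|\operatorname{Im}\Delta|\asymp|k^-|\theta$. Since $|\operatorname{Im}\Delta|\le2|\operatorname{Re}\sqrt\Delta|\,|\Delta|^{1/2}$, one root $s_\theta$ has $\operatorname{Re}s_\theta\gtrsim|k^-|\theta/v$. At $s=s_\theta+\theta^2$ we therefore have
$$
|s|\asymp v,\qquad\operatorname{Re}s\gtrsim v^2,\qquad|Z(s)p^\theta|\lesssim(v+|k^-|)\theta^2|p^\theta|\lesssim v^2\theta\,|p^\theta| .
$$
This gives $M\gtrsim1/\theta\gtrsim\sqrt N$.

Next, let $\Phi_\theta$ be the row vector $(p^\theta)^*sG/|p^\theta|$. Applying it to $Z(s)p^\theta$ at the same point gives $|\Phi_\theta(s)|\gtrsim1/(v\theta)$. Hence $\|\Phi_\theta\|_{H_2}^2\gtrsim N$. Let $\theta$ range over the multiples of $2\pi/N$ in its interval; their number is of order $\sqrt N$. By Parseval's identity, $\sum_\theta|(p^\theta)^*x|^2/|p^\theta|^2\lesssim|x|^2$ for every vector $x$. Therefore
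$$
NV\gtrsim\sum_\theta\|\Phi_\theta\|_{H_2}^2\gtrsim N^{3/2}.
$$

Finally, let $k^f=k^b=k$. For small $s$, the sequence $(1+sy)^i$ solves the interior equations if
$$
(k+b^bs)y^2-(b^-+ms)y-m=0.
$$
At $s=0$ the roots $y_1,y_2$ are real and of opposite signs. They are analytic, distinct and nonzero in a disc about $0$, uniformly over the admissible parameters. A small $s\neq0$ is a pole if $p_i=(1+sy_1)^i-(1+sy_2)^i$ satisfies $p_{N+1}=p_N$. For this it suffices that
$$
\log\frac{1+sy_1}{1+sy_2}=\frac{\log(y_2/y_1)+2\pi j\lfloor\sqrt N\rfloor}{N},
$$
with a fixed branch of $\log(y_2/y_1)$. The left side is $\delta s+O(s^2)$, where $\delta=y_1(0)-y_2(0)$ is real and $|\delta|\asymp1$. Rouché's theorem gives a pole $s=2\pi j\lfloor\sqrt N\rfloor/(\delta N)+O(1/N)$. Thus $\zeta\lesssim N^{-1/2}$.

(c) Put $\tau_i=b_i^f/k_i^f$ and $\mathcal L=\operatorname{diag}(m_i)^{-1}Z(0)$. Equal asymmetry gives
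$$
s^2+\mathcal L=\operatorname{diag}\Big(\frac1{m_i(1+\tau_is)}\Big)Z(s)+s^3\operatorname{diag}\Big(\frac{\tau_i}{1+\tau_is}\Big).
$$
Letting $s\to\infty$ in Definition 2 shows that $M\ge\frac12$. Hence, for a small constant $c'>0$,
$$
|(s^2+\mathcal L)p|\gtrsim|s|^2|p|/M\qquad(\operatorname{Re}s\ge0,\ |s|\le c'/M).
$$
The values $z=s^2$ fill the disc $|z|\le(c'/M)^2$, and $\mathcal L$ is invertible. So $(z+\mathcal L)^{-1}$ is analytic on this disc, and the maximum principle gives $\|\mathcal L^{-1}\|\lesssim M^3$. On the other hand, the vector $p_i=i$ has $|p|\asymp N^{3/2}$ and $|\mathcal Lp|\lesssim N^{1/2}$. Therefore $M^3\gtrsim N$. ∎

### B. Arbitrary admissible networks

*Proof of Theorem 3.* By Lemma 1, it suffices to assume $M\le e^{\sqrt N}$ and to prove $\zeta\lesssim1/\log N$. Put $\alpha_i=k_i^f+b_i^fs$ and $\tau_i=b_i^f/k_i^f$. The transfer function from the reference agent to the last agent is
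$$
T=\alpha_1G_{N1}=\frac{\prod_i\alpha_i}{\det Z}.
$$
Applying $Z$ to the vector of ones shows that $T=1-s^2\sum_iG_{Ni}m_i$. Hence $T(0)=1$, $T'(0)=0$, and $|T|\le\Gamma:=1+2M\sqrt N$ in the right half plane. Write the poles as $-1/y_1,\dots,-1/y_{2N}$. Then
$$
T(s)=\frac{\prod_i(1+\tau_is)}{\prod_l(1+y_ls)},\qquad \zeta\sum_l|y_l|\le\sum_l\operatorname{Re}y_l=\sum_i\tau_i\lesssim N, \tag{14}
$$
where the equality of the two sums expresses $T'(0)=0$.

For real $s>0$, elimination from the last agent forward gives $T=\prod_i\rho_i$, where
$$
\rho_i=\frac{\alpha_i}{m_is^2+\alpha_i+(k_i^b+b_i^bs)(1-\rho_{i+1})}\in(0,1)
$$
and the back term is absent for $i=N$. Thus $T(x_1)\le e^{-N}$ for a constant $x_1\ge1$.

The function $\log\Gamma-\log|T|$ is nonnegative and harmonic in the right half plane. By Harnack's inequality, its value at $x\in(0,x_1]$ is at least $x/x_1$ times its value at $x_1$. Since $\log\Gamma\lesssim\sqrt N$, for large $N$ we get
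$$
-\log T(x)\gtrsim Nx\qquad(N^{-1/4}\le x\le1). \tag{15}
$$

For $\operatorname{Re}z\ge0$ we have $|1+z|^2\le(1+|z|^2)e^{2\operatorname{Re}z}$. Also $\log(1+\tau x)\ge\tau x-\tau^2x^2/2$. When these are inserted in the product formula, the linear terms cancel by (14), and
$$
-\log T(x)\le\frac12\sum_l\log(1+x^2|y_l|^2)+O(Nx^2).
$$
Combine this with (15), divide by $x^2$, and integrate over $[N^{-1/4},1]$. Since $\int_0^\infty x^{-2}\log(1+x^2|y|^2)\,dx=\pi|y|$, we obtain
$$
N\log N\lesssim\sum_l|y_l|+N\lesssim N/\zeta .\qquad∎
$$

## VI. Summary

We determined the growth exponent of the best peak sensitivity of a string of double integrators with static nearest-neighbor relative feedback and gains near their nominal values. Symmetric control, homogeneous control and equal asymmetry each force a power law. A self-similar pattern of unequal asymmetry brings the exponent arbitrarily close to zero. It does the same for the inverse damping ratio and the local variance. Logarithmic growth of the peak sensitivity cannot be avoided.

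The design has limitations. Its velocity gains depend on $N$, and its tolerance guarantee does not cover errors in the position gains. Its constants are very large, and we claim no advantage for platoons of practical length. The exact order of the optimal peak sensitivity, between $\log N$ and $N^{o(1)}$, remains open.

## References

[1] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin," arXiv:1011.0791, 2010.

[2] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," arXiv:1409.4605, 2014.

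[5] I. Herman, D. Martinec, and J. J. P. Veerman, "Transients of platoons with asymmetric and different Laplacians," arXiv:1504.06075, 2015.

[6] I. Herman, S. Knorn, and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," arXiv:1604.00868, 2016.

[7] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230, 2018.

[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[10] M. E. Khatir and E. J. Davison, "Decentralized control of a large platoon of vehicles using non-identical controllers," *Proc. American Control Conference*, 2004.

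[11] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," arXiv:1112.4113, 2011.

[12] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *Proc. IEEE Conference on Decision and Control*, 2023.

[13] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271, 2024.

[14] R. Rammal and G. Toulouse, "Random walks on fractal structures and percolation clusters," *J. Physique Lett.*, vol. 44, 1983.

[15] A. Teplyaev, "Spectral zeta functions of fractals and the complex dynamics of polynomials," *Trans. Amer. Math. Soc.*, vol. 359, 2007.

[16] P. Freitas and E. Zuazua, "Stability results for the wave equation with indefinite damping," *J. Differential Equations*, vol. 132, 1996.

[17] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

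[18] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

## Appendix

*Proof of Lemma 1.* Recall that $M\ge\frac12$. Changes of size at most $\delta$ in the masses and velocity gains change $Z(s)p$ by a vector of norm $O(\delta)(|s|^2|p|+|s||Dp|)$. For $\operatorname{Re}s\ge0$, this is $O(\delta M)|Z(s)p|$. So $Z(s)$ stays invertible there when $\delta M$ is small.

Now let $s$ be a pole that attains $\zeta$, with $Z(s)p=0$ and $p\neq0$. We may assume $\zeta\le\frac12$. For $s'=j\operatorname{Im}s$ we have $|s-s'|=\zeta|s|\le2\zeta|s'|$. Therefore
$$
0<|Z(s')p|=|(Z(s')-Z(s))p|\lesssim\zeta\big(|s'|^2|p|+|s'||Dp|\big)\lesssim\zeta M\,|Z(s')p|,
$$
which gives $\zeta\gtrsim1/M$. ∎

*Proof of Lemma 2.* In this proof the implied constants depend only on $\beta$, $H$ and $h$, and not on $n$. Solutions depend continuously on $\lambda$, so we may assume $\lambda=2-2\cos\theta$ with $0<\theta\le\pi$. Put
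$$
U=\frac{E_I(p)+\lambda\|p\|_I^2}{n}.
$$

On either flat stretch, both $x=p$ and $x=Dp$ satisfy $x_i+x_{i\pm2\ell}=2\cos(\ell\theta)\,x_{i\pm\ell}$. So $|x_i|\le2|x_{i\pm\ell}|+|x_{i\pm2\ell}|$. Square this inequality and average over $1\le\ell\le(n-1)/4$, in a direction where there is room. For all nodes and edges of the flat stretches, this gives
$$
\lambda|p_i|^2\lesssim U,\qquad|p_i-p_{i-1}|^2\lesssim U. \tag{16}
$$
If $\theta\ge1$, then (16) gives $|Q_\ell|\lesssim\ell U$ and $|p_{h+n}-p_{-n}|^2\lesssim U$. The lemma follows in this case, because $\sum_\ell\ell^{-1-\beta}<\infty$.

Let $\theta<1$. For $0\le\ell\le n$, write
$$
p_{-\ell}=P\cos\ell\theta-X\sin\ell\theta,\qquad p_{h+\ell}=P'\cos\ell\theta+\frac{X'}H\sin\ell\theta,
$$
and put $W=|P|^2+|X|^2$. By (16), $\theta^2W\lesssim U$.

The forces $F_i=w_i(p_i-p_{i-1})$ obey $F_{i+1}=F_i-\lambda\mu_ip_i$. Following this recurrence across the ramp gives
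$$
p_i=P+O(\theta\sqrt W),\qquad F_{i+1}=X\sin\theta+O(\theta^2\sqrt W)\qquad(0\le i\le h).
$$
Hence $P'-P$ and $X'-X$ are $O(\theta\sqrt W)$. Direct expansion gives
$$
\begin{aligned}
H(|p_h|^2-|p_{h+\ell}|^2)&=\big(H|P'|^2-|X'|^2/H\big)\sin^2\ell\theta-\operatorname{Re}(\bar P'X')\sin2\ell\theta,\\
|p_{-\ell}|^2-|p_0|^2&=\big(|X|^2-|P|^2\big)\sin^2\ell\theta-\operatorname{Re}(\bar PX)\sin2\ell\theta,\\
|p_0|^2-|p_{-1}|^2&=2\theta\operatorname{Re}(\bar PX)+O(\theta^2W).
\end{aligned}
$$
Put $Y=|P|^2+|X|^2/H$. Replacing $P',X'$ by $P,X$ costs $O(\ell\theta^2W)$, so
$$
Q_\ell=(H-1)\,Y\sin^2\ell\theta+2\operatorname{Re}(\bar PX)\,(2\ell\theta-\sin2\ell\theta)+O(\ell\theta^2W). \tag{17}
$$
The coefficient of the second term satisfies $2|\operatorname{Re}(\bar PX)|\le\sqrt H\,Y$.

Let $t=\min(n,1/\theta)$. The terms with $\ell\le t$ alone give
$$
\sum_{\ell=1}^n\ell^{-2-\beta}\sin^2\ell\theta\ge\tfrac14\theta^2t^{1-\beta}.
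$$
For the second term in (17), use $0\le x-\sin x\le\min(x^3/6,\,2x)$ for $x\ge0$. Indices $\ell>t$ occur only when $t=1/\theta$. Therefore
$$
\sum_{\ell=1}^n\ell^{-2-\beta}(2\ell\theta-\sin2\ell\theta)\le\Big(\frac43+4+\frac4\beta\Big)\theta^2t^{1-\beta}\le\frac5\beta\,\theta^2t^{1-\beta}.
$$
By (5) and (17), it follows that
$$
Q\ge\theta^2t^{1-\beta}Y-O(U).
$$
Finally, $|p_{h+n}-p_{-n}|\lesssim\min(n\theta,1)\sqrt W=t\theta\sqrt W$, and $Y\ge W/H$. Hence
$$
\theta^2t^{1-\beta}Y\gtrsim t^{-1-\beta}|p_{h+n}-p_{-n}|^2\ge n^{-1-\beta}|p_{h+n}-p_{-n}|^2.\qquad∎
$$

*Proof of Lemma 3.* Let $\psi$ be the $\lambda$-solution on the cell with $\psi_0=0$ and $\psi_1=1$. Its entries are polynomials in $\lambda$. For any sequence $p$ on the cell, with $y=(L-\lambda)p$, Green's identity reads
$$
\psi_Kp_{K-1}=p_0+\psi_{K-1}p_K+\sum_{i=1}^{K-1}\mu_i\psi_iy_i .
$$
Multiply the equation $(L-\lambda)p=y$ at node $Kl$ by $\psi_K$. Eliminate $p_{Kl-1}$ and $p_{Kl+1}$ using this identity and its mirror image. The result is
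$$
\mu_l\big((L-R(\lambda))\Pi p\big)_l=\sum_{|i|<K}\mu_{Kl+i}\,\psi_{K-|i|}\,y_{Kl+i},
$$
where
$$
R(\lambda)=\lambda\psi_K+2(1-\psi_K+\psi_{K-1})=\lambda\Big(\psi_K+2\sum_{i=1}^{K-1}\mu_i\psi_i\Big).
$$
We have $\sum_{|i|<K}\mu_{Kl+i}\le2HK\mu_l$, and each node occurs for at most two values of $l$. The Cauchy–Schwarz inequality gives
$$
\|(L-R(\lambda))\Pi p\|\le2\sqrt{HK}\,\max_i|\psi_i|\;\|(L-\lambda)p\|. \tag{18}
$$
Taking $\lambda=E(p)/\|p\|^2\in[0,4]$ proves (i).

At $\lambda=0$ we have $\psi_i=\sum_{l\le i}1/g_l<K$ and $\psi_i+\psi_{K-i}=\psi_K$. Since the $g_i$ are not all equal,
$$
R'(0)=\Big(\sum_ig_i\Big)\Big(\sum_i\frac1{g_i}\Big)>K^2.
$$
Choose $\lambda_*\le1/(8HK^2)$ so small that $R(\lambda)\ge K^2\lambda$ and $\max_i|\psi_i|\le K$ on $[0,\lambda_*]$.

At every node of the $l$-th cell, $|p_i|^2\le2|p_{Kl}|^2+2KE_{\rm cell}(p)/w_l$. The weights of this cell sum to at most $HKw_l$, and $w_l\le2\mu_l$. Summing over the cells gives
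$$
\|p\|^2\le4HK\|\Pi p\|^2+2HK^2E(p).
$$
Under the hypothesis of (ii), $E(p)\le2\lambda_*\|p\|^2$. It follows that $\|p\|^2\le8HK\|\Pi p\|^2$. The right side of (18) is then at most $6H\rho K^2\lambda\|\Pi p\|$. Since $8H\le K^\beta$ and $K^2\lambda\le R(\lambda)$, this proves (ii). ∎
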